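# Identifying signal sets from binary measurements with volumes alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods can learn to reconstruct signals without ground truth, even when each measurement is reduced to one bit. The guarantee behind this is a theorem of Tachella and Jacques: $G$ Gaussian operators identify a $k$-dimensional subset of the unit sphere of $\mathbb R^n$ to accuracy $\delta$ once each has about $(k+n/G)/\delta$ rows, up to a logarithmic factor. The existing proof relies on a net of the sphere and on an estimate obtained by integration in spherical coordinates. Here we prove the theorem, with the same constants, from two volume comparisons. One reduces to the determinant of a planar contraction, and the other compares two Euclidean balls. The argument takes about a page and imports no result from one-bit sensing.

## 1 Introduction

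A comparator, the simplest analog-to-digital converter, records only the sign of its input. A system built from comparators observes a signal $x\in\mathcal X\subset\mathbb S^{n-1}$ through

$$y=\operatorname{sign}(A_gx),$$

where $A_g\in\mathbb R^{m\times n}$ is one of $G$ known operators. Without ground truth, the signal set $\mathcal X$ must itself be inferred from such data, and each signal may be seen by only one operator.

The main theorem of Tachella & Jacques (2023, Theorem 7) states how many Gaussian measurements suffice for this task. Its proof covers $\mathcal X$ and the rest of the sphere with small balls, bounds the probability that a random hyperplane separates two balls, and takes a union bound over $(G+1)$-tuples of balls. The analytic work lies in the separation bound, which is quoted from Jacques et al. (2013, Lemma 9).

We keep the covering of $\mathcal X$, which is the hypothesis of the theorem, and the idea of separating small sets one row at a time. The rest is simplified as follows:

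- We obtain the separation bound from a single affine map. It sends normals that separate two points to normals that separate their neighborhoods, and it loses little volume.
- We remove the net of the sphere and the union bound over tuples. A wrongly inferred point is detected by the volume of the ball around it.

Table 1 compares the two arguments. The complete proof is in Appendices A and B.

| Step | Tachella & Jacques (2023) | This paper |
|---|---|---|
| One row separates two small sets | Quoted lemma, proved by spherical integration | Determinant of an affine map |
| All candidate points at once | Quoted covering bound, then a union bound over tuples | Ratio of the volumes of two balls |

*Table 1: Ingredients of the two proofs of Theorem 1.*

### Related Work

**Model identification.** For unquantized measurements, Tachella et al. (2023) show that more than $k+n/G$ generic measurements per operator identify the signal set. Tachella & Jacques (2023) establish the binary counterpart. Sechaud et al. (2026) study learning from clipped data, and Tachella & Davies (2026) survey the field. We are not aware of a second proof of the binary theorem.

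**Separation by random hyperplanes.** Two unit vectors at angle $\theta$ are separated with probability $\theta/\pi$ (Goemans & Williamson, 1995). Jacques et al. (2013) extend this to balls, within a covering argument modeled on Boufounos (2012). The most direct earlier route we know is that of Plan & Vershynin (2013, Lemma 4.4) for a fixed margin, and of Flodin et al. (2019) for balls. It starts from the two-point formula and subtracts the probability of passing too close to either point. For balls, this requires a further estimate on the measure of a thin equatorial band in dimension $n$. Our argument needs only the two-point formula.

**Volume arguments.** Contracting a convex set toward a well-placed point is a familiar device, used for instance to analyze the center of gravity method (Bubeck, 2015, Section 2.1). We contract only two coordinates, which gives the dependence on $n$ that the theorem requires. Computing the expected volume of a random set pointwise goes back to Robbins (1944), and controlling uncovered points through uncovered volume is classical in covering problems (Rogers, 1957).

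## 2 Binary Sensing Preliminaries

We write $B_r(z)$ for the closed Euclidean ball with center $z$ and radius $r$, set $B_r=B_r(0)$, and take $\operatorname{sign}(0)=1$. Let $\mathfrak N(\mathcal X,\epsilon)$ be the least number of closed balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal X$. When the upper box-counting dimension of $\mathcal X$ is less than $k$, some $\epsilon_0\in(0,\frac12)$ satisfies

$$\mathfrak N(\mathcal X,\epsilon)\le\epsilon^{-k}\qquad\text{for all }0<\epsilon<\epsilon_0.\tag{1}$$

A vector $a$ *separates* two sets $U$ and $V$ if $(a^\top x)(a^\top v)<0$ for all $x\in U$ and $v\in V$. If a row of $A$ separates $U$ and $V$, no point of $U$ has the same binary code as a point of $V$. The separating vectors form a cone, which is open when $U$ and $V$ are compact.

We use two consequences of rotational symmetry. First, a standard Gaussian vector $a$ and a uniform point of $B_r$ both have uniformly distributed directions. Hence, for every Borel cone $C$ and every $r>0$,

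$$\mathbb P[a\in C]=\frac{\operatorname{vol}(C\cap B_r)}{\operatorname{vol}(B_r)}.\tag{2}$$

Second, let $n\ge2$ and let $x,v$ be unit vectors at angle $\theta$. The condition $a^\top x>0>a^\top v$ says that the projection of $a$ onto a plane through $0,x,v$ lies in a sector of opening $\theta$. Since an arc is at least as long as its chord,

$$\frac{\operatorname{vol}\{a\in B_r:\ a^\top x>0>a^\top v\}}{\operatorname{vol}(B_r)}=\frac{\theta}{2\pi}\ge\frac{\|x-v\|}{2\pi}.\tag{3}$$

## 3 Model Identification by Volume Comparison

The points compatible with the data of the $g$th operator, and with the data of all operators, form the sets

$$\hat{\mathcal X}_g=\{v\in\mathbb S^{n-1}:\ \operatorname{sign}(A_gv)\in\operatorname{sign}(A_g\mathcal X)\},\qquad \hat{\mathcal X}=\bigcap_{g=1}^G\hat{\mathcal X}_g.$$

The inferred set $\hat{\mathcal X}$ always contains $\mathcal X$. Identification to accuracy $\delta$ means that it lies in the open tube

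$$\mathcal X_\delta=\{v\in\mathbb S^{n-1}:\ \inf_{x\in\mathcal X}\|x-v\|<\delta\}.$$

### 3.1 The Identification Bound

**Theorem 1** (Tachella & Jacques, 2023). *Let $\mathcal X\subset\mathbb S^{n-1}$ satisfy (1) with $k>0$, and let the entries of $A_1,\dots,A_G\in\mathbb R^{m\times n}$ be independent standard Gaussian variables. Fix $0<\delta\le\min\{18\sqrt n\,\epsilon_0,1\}$ and $0<\xi<1$. If*

$$m\ge\frac4\delta\left[\Big(k+\frac nG\Big)\log\frac{54\sqrt n}{\delta}+\frac1G\log\frac1\xi\right],\tag{4}$$

*then $\mathbb P[\hat{\mathcal X}\subseteq\mathcal X_\delta]\ge1-\xi$.*

Appendix B proves the theorem and recovers from it the rate $\delta=\mathcal O\big(\frac{k+n/G}{m}\log\frac{nm}{k+n/G}\big)$ for fixed $\xi$.

### 3.2 Geometry of the Proof

The first comparison takes place among the measurement vectors. The normals that are positive on $x$ and negative on $v$ form a wedge. Those near its boundary may stop separating when $x$ and $v$ move. We therefore pull the wedge a fraction $\lambda$ of the way toward a point on its bisector, which gives every normal a margin. Doing so in all coordinates would multiply volumes by $(1-\lambda)^n$, and would put $n$ in place of $\sqrt n$ in (4). However, the margin depends only on the two coordinates in the plane of $x$ and $v$. Contracting just these multiplies volumes by $(1-\lambda)^2$.

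The second comparison takes place among the signals. If $\hat{\mathcal X}\setminus\mathcal X_\delta$ is nonempty, its $\epsilon$-neighborhood contains a ball of radius $\epsilon$. A fixed point belongs to this neighborhood only if all $G$ independent operators fail near it. The expected volume of the neighborhood is therefore much smaller than the volume of one ball.

**Remark.** For $n\ge2$, leaving the parameters of Appendix B free gives

$$\mathbb P[\hat{\mathcal X}\not\subseteq\mathcal X_\delta]\le\Big(1+\frac1\epsilon\Big)^n\,\mathfrak N(\mathcal X,\epsilon)^G\,\exp\Big(-\frac{(1-4\lambda)\,\delta mG}{\pi}\Big)$$

whenever $0<\lambda<\frac14$ and $0<2\epsilon\le\lambda\delta/\sqrt{n+1}$. The leading factor $4$ in (4) can thus be replaced by any number greater than $\pi$, at the price of a larger constant inside the logarithm.

## 4 Conclusions and Future Work

The identification bound for binary measurements follows from the volume of a wedge, a planar contraction and Fubini's theorem. The Gaussian law enters only through (2), so the proof applies to any independent rows with uniformly distributed directions.

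The argument does use the independence of the operators. It does not cover operators related by a group action, a case raised by Tachella & Jacques (2023).

## A Separation Lemma

**Lemma 2.** *Let $n\ge2$, $\delta>0$ and $0<\lambda<\frac14$. Let $U,V\subset\mathbb S^{n-1}$ be nonempty compact sets of diameter at most $\lambda\delta/\sqrt{n+1}$, at distance at least $\delta$ from each other. A standard Gaussian vector separates $U$ and $V$ with probability at least $(1-4\lambda)\delta/\pi$.*

*Proof.* Pick $x\in U$ and $v\in V$, and let $P$ be the orthogonal projector onto a two-dimensional subspace containing both. Define

$$W=\{a\in B_{\sqrt n}:\ a^\top x>0>a^\top v\},\qquad c=2\,\frac{x-v}{\|x-v\|},$$

$$T(a)=(a-Pa)+(1-\lambda)Pa+\lambda c.$$

Let $b=T(a)$ with $a\in W$. By Pythagoras' theorem and the convexity of the squared norm,

$$\|b\|^2\le\|a-Pa\|^2+(1-\lambda)\|Pa\|^2+4\lambda\le n+4\lambda=:R^2.$$

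Since $c^\top x=-c^\top v=\|x-v\|\ge\delta$, we also have

$$b^\top x=(1-\lambda)a^\top x+\lambda c^\top x>\lambda\delta,\qquad\text{and likewise}\qquad b^\top v<-\lambda\delta.$$

Moving $x$ within $U$, or $v$ within $V$, changes these products by at most $R\lambda\delta/\sqrt{n+1}\le\lambda\delta$. Hence $b$ separates $U$ and $V$, and so does $-b$.

The sets $T(W)$ and $-T(W)$ lie in $B_R$, on opposite sides of $x^\perp$, and each has volume $(1-\lambda)^2\operatorname{vol}(W)$. By (2) and (3), the probability of separation is at least

$$\frac{2(1-\lambda)^2\operatorname{vol}(W)}{\operatorname{vol}(B_R)}\ \ge\ \frac\delta\pi\,(1-\lambda)^2\Big(1+\frac{4\lambda}{n}\Big)^{-n/2}\ \ge\ \frac\delta\pi\,(1-2\lambda)\,e^{-2\lambda}\ \ge\ \frac\delta\pi\,(1-4\lambda).\qquad\square$$

## B Identification Bound Proof

*Proof of Theorem 1.* If $n=1$, then $\hat{\mathcal X}=\mathcal X$ almost surely, so let $n\ge2$. We may assume that $\mathcal X$ is compact, because taking its closure preserves (1) and $\mathcal X_\delta$ and can only enlarge $\hat{\mathcal X}$. We bound the probability that $E=\hat{\mathcal X}\setminus\mathcal X_\delta$ is nonempty.

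Set $\epsilon=\delta/(50\sqrt n)$, so that $\epsilon<\epsilon_0$. By (1), $\mathcal X$ is a union of at most $\epsilon^{-k}$ nonempty compact sets $U_j$ of diameter at most $2\epsilon$.

Fix $z\in\mathbb R^n$, let $V=B_\epsilon(z)\cap(\mathbb S^{n-1}\setminus\mathcal X_\delta)$, and suppose that $V$ is nonempty. It is at distance at least $\delta$ from each $U_j$, and $2\epsilon\le\delta/(20\sqrt{n+1})$ because $n\ge2$. By Lemma 2 with $\lambda=\frac1{20}$, each row separates $U_j$ and $V$ with probability at least $\frac{4\delta}{5\pi}>\frac\delta4$.

If $\hat{\mathcal X}_g$ meets $V$, then for some $j$ no row of $A_g$ separates $U_j$ and $V$. This has probability at most $\epsilon^{-k}e^{-\delta m/4}$. If $z\in E+B_\epsilon$, then every $\hat{\mathcal X}_g$ meets $V$. The operators are independent, so

$$\mathbb P[z\in E+B_\epsilon]\le\epsilon^{-kG}e^{-\delta mG/4}.\tag{5}$$

This also holds when $V$ is empty, as the left side is then zero.

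The set $E+B_\epsilon$ lies in $B_{1+\epsilon}$, and it contains a ball of radius $\epsilon$ whenever $E\neq\emptyset$. By Fubini's theorem,¹

$$\operatorname{vol}(B_\epsilon)\,\mathbb P[E\ne\emptyset]\ \le\ \mathbb E\operatorname{vol}(E+B_\epsilon)\ =\ \int_{B_{1+\epsilon}}\mathbb P[z\in E+B_\epsilon]\,dz.$$

Using (5), then $1+1/\epsilon\le54\sqrt n/\delta$, and finally (4), we conclude that

$$\mathbb P[E\neq\emptyset]\ \le\ \Big(1+\frac1\epsilon\Big)^{n}\epsilon^{-kG}e^{-\delta mG/4}\ \le\ \Big(\frac{54\sqrt n}{\delta}\Big)^{n+kG}e^{-\delta mG/4}\ \le\ \xi.\qquad\square$$

**Error rate.** Let $D=k+n/G$, assume $m\ge D$, and set

$$\delta=\frac4m\Big[D\log\frac{54\sqrt n\,m}{D}+\frac1G\log\frac1\xi\Big].$$

Then $1/\delta\le m/D$, so (4) holds. Whenever this $\delta$ lies in the range allowed by Theorem 1, we obtain the rate stated in Section 3.1.

---

¹ The events are measurable. The tuples $(A_1,\dots,A_G,z,v,x_1,\dots,x_G)$ witnessing $z\in E+B_\epsilon$ are described by finitely many open or closed conditions, so they form a $\sigma$-compact set. Its projections are $\sigma$-compact, and hence Borel.
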